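\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\def\R{\mathbb{R}}
\def\Rmax{\mathbb{R}_{\max}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\sgn{\operatorname{sgn}}

\title{Noisy regression over the max-plus semiring:\\ near-optimal system identification in near-linear time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that every max-plus linear dynamical system with Gaussian noise of known variance can be learned from a single orbit at the minimax rate, at the cost of evaluating the least squares residual once, both up to logarithmic factors. No irreducibility, mixing, boundedness or separation is assumed. The error in each entry is governed by the number of times that the entry attains a maximum. These results follow from a theorem on max-plus regression with $n$ observations and $k$ active columns. Up to logarithmic factors, one algorithm has squared error $k$ when the matrix is perturbed by noise and $\sqrt{kn}$ when the matrix is arbitrary. Under the planted clique conjecture no polynomial time algorithm improves the exponent of $n$ in the second bound.
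\end{abstract}

\section{Introduction}

The max-plus semiring is the set $\Rmax=\R\cup\{-\infty\}$ with the operations $a\oplus b=\max\{a,b\}$ and $a\otimes b=a+b$. A matrix $A\in\Rmax^{n\times d}$ acts on $\bm{x}\in\Rmax^d$ by
\[
(A\otimes\bm{x})_t=\max_{1\le j\le d}(a_{tj}+x_j),\qquad t=1,\dots,n.
\]
Such maps describe events that have to wait for several others, and they are standard models for timetables, production lines and parallel computations \cite{butkovic,heidergott}. Our subject is their estimation from noisy measurements.

\begin{problem}\label{prob}
Given $A\in\Rmax^{n\times d}$ and $\bm{y}=A\otimes\bm{x}^\ast+\bm{\zeta}$, where the entries of $\bm{\zeta}$ are independent $N(0,\sigma^2)$ variables, estimate $\bm{x}^\ast\in\Rmax^d$ and $\bm{f}=A\otimes\bm{x}^\ast$.
\end{problem}

The main application is to infer $M\in\Rmax^{d\times d}$ from one orbit of
\begin{equation}\label{dysys}
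\bm{x}(t+1)=M\otimes\bm{x}(t)+\bm{\zeta}(t),\qquad \bm{\zeta}(t)\ \hbox{i.i.d.}\ N(0,\sigma^2I).
\end{equation}
Hook \cite{hook17,hook19} observed that each row of $M$ gives an instance of Problem~\ref{prob}, and studied the maximum likelihood estimate, which minimizes $\|A\otimes\bm{x}-\bm{y}\|_2$. He proved that even recognizing a local minimum is NP-hard, and gave an exhaustive method and a Newton heuristic. He called for efficient algorithms with guarantees, and pointed out that his hard instances are degenerate. His experiments also suggested that the accuracy of an estimate of $m_{ij}$ depends on its \emph{evidence} $s_{ij}$, the number of steps at which it attains the maximum in row $i$.

The classical closed form solutions \cite[Chapter 3]{butkovic} are no substitute for least squares.

\begin{example}
Let $d=1$ and let every entry of $A$ be zero. The greatest solution of $A\otimes x\le\bm{y}$ is $\min_ty_t$, and the $\infty$-norm solution is $(\min_ty_t+\max_ty_t)/2$. Their errors $\|A\otimes x-\bm{f}\|_2^2$ have order $\sigma^2n\log n$ and $\sigma^2n/\log n$. The sample mean has error of order $\sigma^2$, but we can take a mean only because we know which column attains each maximum.
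\end{example}

We show that not knowing these columns costs only logarithmic factors. Consider $N$ steps of \eqref{dysys}, and let $k_i$ be the number of entries of row $i$ with positive evidence. With cost $\mathcal{O}(Nd^2\log^2N)$ we compute a matrix $\bar M\ge M$, and a sparse matrix $\hat M$ obtained from it by deleting entries, such that with high probability
\[
\sum_{t=1}^N\|\hat M\otimes\bm{x}(t)-M\otimes\bm{x}(t)\|_2^2=\tilde{\mathcal{O}}\Big(\sigma^2\sum_ik_i\Big),
\qquad
\bar m_{ij}-m_{ij}=\tilde{\mathcal{O}}\Big(\frac{\sigma}{\sqrt{s_{ij}}}+\frac{\sigma k_i}{s_{ij}}\Big).
\]
Here $\tilde{\mathcal{O}}$ hides powers of $\log(Nd)$ and nothing that depends on $M$ or $\bm{x}(0)$. Up to these factors the first bound is minimax optimal, and the second is optimal once $s_{ij}\ge k_i^2$. The algorithm also estimates the evidence, which is not observed.

The noise in \eqref{dysys} helps the computation, because it keeps the regression matrices away from degeneracy. For Problem~\ref{prob} with $k$ active columns our squared error is $\tilde{\mathcal{O}}(\sigma^2\rho k)$ if the entries of $A$ have been perturbed by Gaussians of standard deviation $\sigma/\rho$, and $\tilde{\mathcal{O}}(\sigma^2\sqrt{kn})$ for every $A$. Under the planted clique conjecture the exponents of $\rho$ and $n$ are the best possible in polynomial time, although exhaustive search achieves $\tilde{\mathcal{O}}(\sigma^2k)$. This quantifies Hook's remark about degeneracy.

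\medskip

To our knowledge no polynomial time method was known to reach these rates. Identification of stochastic max-plus systems has been treated by non-linear programming \cite{farahani}. Sparse solutions of max-plus equations, with applications to identification and to convex regression, are studied in \cite{tsiamis,tsilivis}. Those methods start from the greatest subsolution and so inherit its sensitivity to noise. Fitting a tropical hyperplane in the worst case distance is a different problem, equivalent to mean payoff games \cite{akian}, and \cite{kordonis} gives a recent account of tropical approximation problems. The guarantees of \cite{ghosh} for max-affine regression allow unknown slopes, but assume independent Gaussian covariates and a fixed number of pieces. The closest result for dynamical systems is that of Block, Simchowitz and Tedrake \cite{block}, who also use noise to exclude degeneracy. For the larger class of bounded piecewise affine systems they obtain cumulative prediction error of order $N^{35/36}$, given an oracle for the least squares problem.

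Our method does not try to minimize the residual. It reads the rows in order and forecasts each $y_t$ using a random max-plus vector, whose distribution is updated multiplicatively. It then applies a relaxed form of the greatest subsolution to the forecasts. The update borrows from Winnow \cite{littlestone}, probabilistic bisection \cite{horstein} and online set cover \cite{alon}, and runs several learning rates at once as in \cite{koolen}. For Gaussian perturbations as an aid to a simple online rule see also \cite{kannan}. The main new step is Lemma~\ref{balance}, which shows that our forecasts have almost no upward bias, even on the rounds won by any prescribed set of candidates.

Section~\ref{reg} presents the algorithm and proves the regression theorem. Section~\ref{tss} treats dynamical systems and gives the statistical lower bounds, and Section~\ref{pol} treats max-plus polynomials. The appendix contains the implementation and the reduction from planted clique.

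\section{Max-plus regression}\label{reg}

Write $\bm{a}_t$ for the $t$th row of $A$. We assume that $n\ge2$, that $\bm{f}$ is finite, that every column of $A$ has a finite entry and that $\sigma>0$ is known. The vector $\bm{x}^\ast$ is fixed, but a row may depend on earlier observations. Precisely, there is a filtration $(\mathcal{F}_t)_{t\ge0}$ such that $\bm{a}_t$ is $\mathcal{F}_t$-measurable, and $\zeta_t$ is $\mathcal{F}_{t+1}$-measurable and independent of $\mathcal{F}_t$. This includes every fixed matrix. For $\rho\ge1$ we call $A$ \emph{$\rho$-smooth} if, given $\mathcal{F}_{t-1}$, the entries of $\bm{a}_t$ are independent real Gaussians with standard deviations at least $\sigma/\rho$. Their means are arbitrary.

Let $\ell(t)$ be the least $j$ with $a_{tj}+x_j^\ast=f_t$, and put
\[
s_j=|\{t:\ell(t)=j\}|,\qquad k=|\{j:s_j>0\}|.
\]
The algorithm is not told $k$ or $\rho$. We rescale so that $\sigma=1$. For a failure probability $\delta\in(0,1)$ set
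\[
L=10\log(10nd/\delta),\qquad \eps=\exp(-L),\qquad \kappa=2\sqrt L,\qquad \Lambda=2600L^2.
\]
We write $r_+=\max\{r,0\}$, and $C$ for an absolute constant that may change from line to line.

\subsection{Forecasting}

Let $\eta_0$ be the largest power of two with $\eta_0\le1/(4\sqrt n)$ and let $\mathcal{E}=\{\eta_0,2\eta_0,4\eta_0,\dots,1/4\}$. Note that $|\mathcal{E}|\le L$. A \emph{candidate} is a triple
\[
\omega=(j,v,\eta)\in\{1,\dots,d\}\times\eta_0\mathbb{Z}\times\mathcal{E}.
\]
It represents the claim that $x_j^\ast\ge v$, and $\eta$ is its learning rate. In round $t$ it proposes the value $z_t(\omega)=a_{tj}+v$. We rank the candidates by their proposals, largest at the top, breaking ties by a fixed order. Algorithm~\ref{forecast} keeps a weight $w(\omega)$ for each candidate. Only finitely many weights are ever positive.

\begin{algorithm}[ht]
\caption{\label{forecast}{\bf (Forecasting)} Returns forecasts $\bm{b}$, clipped forecasts $\bm{c}$ and evidence estimates $\hat{\bm{s}}$.}
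\begin{algorithmic}[1]
\State start two tables of zero weights, one used in odd rounds and one in even rounds
\For{$t=1,\dots,n$}
\State \emph{draw} each $\omega$ independently with probability $p_t(\omega)=1-\exp(-w(\omega))$
\State let the \emph{leader} $\omega_t$ be the top drawn candidate, $\pi(t)$ its column and $b_t=z_t(\omega_t)$
\State if nothing is drawn there is no leader; set $\pi(t)=0$ and $b_t=-\infty$
\State \emph{test} each $\omega=(j,v,\eta)$ that has no drawn candidate ranked strictly above it:
\Statex \hspace{3cm} $w(\omega)\gets w(\omega)\big(1+\eta\,\sgn(y_t-z_t(\omega))\big)$
\State \emph{seed} each $\omega$ with $|z_t(\omega)-y_t|\le\kappa$: \ $w(\omega)\gets w(\omega)+\eps$
\State let $c_t$ be the point of $[y_t-\kappa,y_t+\kappa]$ nearest to $b_t$
\EndFor
\State set $\hat s_j=|\{t:\pi(t)=j\}|$ for each $j$
\end{algorithmic}
\end{algorithm}

Two tables are needed because in \eqref{dysys} the observation $y_{t-1}$ is an entry of $\bm{a}_t$. Until Section~\ref{solutions} we fix a parity, and all sums and counts run over rounds of that parity. Let $\E_t$ and $\P_t$ denote conditioning on $\mathcal{F}_{t-1}$ and on the random numbers used in rounds $t-2,t-4,\dots$. This conditioning determines all earlier rounds of the same parity. Under it the draws of round $t$, the row $\bm{a}_t$ and the noise $\zeta_t$ are independent.

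Define the error and its truncated parts
\[
e_t=b_t-f_t,\qquad o_t=\min\{1,(e_t)_+\},\qquad u_t=\min\{1,(-e_t)_+\}.
\]
The function $g(r)=\E\,\sgn(r+\zeta_1)$ is odd and increasing, and by concavity $\frac23\min\{r,1\}\le g(r)\le\min\{r,1\}$ for $r\ge0$. Hence
\begin{equation}\label{gbound}
g(e_t)\ge\tfrac23o_t-u_t.
\end{equation}

We use Ville's inequality: a non-negative supermartingale started at $1$ ever exceeds $1/\eps$ with probability at most $\eps$. If $X_t\in[0,1]$ is determined by the end of round $t$, then $\E_t\exp(X_t)\le\exp(2\E_tX_t)$ and $\E_t\exp(-X_t)\le\exp(-\E_tX_t/2)$. Therefore each of
\begin{equation}\label{chernoff}
\sum_tX_t\le2\sum_t\E_tX_t+2L,\qquad \sum_t\E_tX_t\le2\sum_tX_t+2L
\end{equation}
fails with probability at most $\eps$.

The estimates below hold outside exceptional events, which we discard as we meet them. For both parities together their probabilities sum to at most $100n^2d\eps\le\delta$. We first discard the event, of probability at most $n\eps$, that some $|\zeta_t|>\kappa-1$. The clipping interval then contains $[f_t-1,f_t+1]$, so
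\begin{equation}\label{clip}
u_t\le(f_t-c_t)_+,\qquad |c_t-f_t|\le2\kappa,\qquad (c_t-f_t)_+=o_t\ \hbox{ unless }e_t>1.
\end{equation}

\subsection{Forecasts that are too low}

A candidate whose claim is true gains weight on average whenever it is tested, whatever the other candidates do. It can therefore be overlooked only a few times.

\begin{lemma}\label{low}
For every $j$ we have $\sum_t(a_{tj}+x_j^\ast-c_t)_+^2\le\Lambda/2$. Consequently
\[
\sum_tu_t^2\le\sum_t(f_t-c_t)_+^2\le k\Lambda/2.
\]
\end{lemma}

\begin{proof}
We may assume that $x_j^\ast$ is finite. Put $r_t=(a_{tj}+x_j^\ast-c_t)_+$, so that $r_t\le2\kappa$. We claim that
\begin{equation}\label{count}
|\{t:r_t>4\eta\}|\le4L/\eta^2\quad\hbox{for each }\eta\in\mathcal{E}.
\end{equation}
Choose $\omega=(j,v,\eta)$ with $x_j^\ast-4\eta\le v\le x_j^\ast-3\eta$. If $r_t>4\eta$ then
\[
y_t-\kappa\le c_t<z_t(\omega)\le f_t\le y_t+\kappa.
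\]
So $\omega$ is seeded in round $t$. Also $c_t<y_t+\kappa$ implies $b_t\le c_t<z_t(\omega)$, so $\omega$ is tested and is not drawn.

Let $t_0$ be the first round in which $\omega$ is seeded. For $t>t_0$ let $w_t$ be its weight at the start of round $t$, and $N_t$ the number of its tests strictly between rounds $t_0$ and $t$. Given the past, the row and the draws, the sign $S=\sgn(y_t-z_t(\omega))$ has mean $g(f_t-z_t(\omega))\ge g(3\eta)\ge2\eta$. Thus
\[
\E\,\frac1{1+\eta S}=\frac{1-\eta\,\E S}{1-\eta^2}\le\frac{1-2\eta^2}{1-\eta^2}\le\exp(-\eta^2).
\]
Seeding only increases weights, so $\eps\exp(\eta^2N_t)/w_t$ is a supermartingale started at $1$. Except with probability $\eps$ we get $w_t\ge\exp(\eta^2N_t-2L)$ for all $t>t_0$, and hence $w_t\ge L$ once $N_t\ge3L/\eta^2$. Except with probability $n\eps$, the candidate is drawn in every round with $w_t\ge L$. So at most $3L/\eta^2+2$ rounds have $r_t>4\eta$, which gives \eqref{count}.

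Rounds with $r_t\le4\eta_0$ contribute at most $1$ to $\sum r_t^2$. For each $\eta\le1/8$ in $\mathcal{E}$, those with $4\eta<r_t\le8\eta$ contribute at most $256L$. Those with $r_t>1$ contribute at most $64L\cdot4\kappa^2$. The total is at most $1+256L^2+1024L^2\le\Lambda/2$. For the last assertion use \eqref{clip} and sum over the $k$ columns with $s_j>0$.
\end{proof}

\subsection{Forecasts that are too high}

The next lemma controls high forecasts in terms of low ones. Its bound does not grow with the number of candidates involved.

\begin{lemma}\label{balance}
Fix a set $\mathcal{H}$ of candidates and $\theta\in(0,1]$, and let $H_t$ be the indicator that the leader of round $t$ exists and belongs to $\mathcal{H}$. Except with probability $(n+1)\eps$,
\[
\sum_t\E_t\big[H_t\,(g(e_t)-\theta)\big]\le3L^2/\theta.
\]
\end{lemma}

\begin{proof}
Consider the potential
\[
\psi(w)=\int_0^w\frac{1-\exp(-r)}{r}\,dr.
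\]
It is non-negative and concave, with $\psi(0)=0$, $\psi'\le1$ and $w\psi'(w)=1-\exp(-w)$. So a test of $\omega=(j,v,\eta)$ changes $\psi(w(\omega))$ by at most $\eta\,p_t(\omega)\sgn(y_t-z_t(\omega))$, and a seeding increases it by at most $\eps$. Let $I_t(\omega)$ indicate that $\omega$ is tested, and put
\[
Y_t=\sum_{\omega\in\mathcal{H}}p_t(\omega)I_t(\omega)\sgn(z_t(\omega)-y_t).
\]
There are at most $3ndL\kappa/\eta_0$ seedings, and $\eta_0^{-2}\le64n$. Sum the changes of $\psi(w(\omega))/\eta$ over all rounds and all $\omega\in\mathcal{H}$. The result is non-negative, so
\begin{equation}\label{pathwise}
\sum_tY_t\le3ndL\kappa\eps/\eta_0^2\le1.
\end{equation}

Given $\bm{a}_t$, the indicator $I_t(\omega)$ depends only on the draws of candidates ranked above $\omega$. Also $\omega$ is the leader exactly when it is tested and drawn. Therefore
\[
\E_t[p_t(\omega)I_t(\omega)\mid\bm{a}_t]=\P_t(\omega_t=\omega\mid\bm{a}_t).
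\]
As $\zeta_t$ is independent of the row and the draws, it follows that
\begin{equation}\label{palm}
\E_tY_t=\E_t[H_tg(e_t)],\qquad \E_t\sum_{\omega\in\mathcal{H}}p_t(\omega)I_t(\omega)=\E_tH_t.
\end{equation}

To pass from \eqref{pathwise} to conditional means we truncate. Call a candidate of positive weight \emph{deep} if the total weight ranked strictly above it exceeds $L$, and let $Y_t'$ be $Y_t$ without the deep terms. Some deep candidate is tested with probability at most $\eps$. Hence $\P_t(Y_t'\ne Y_t)\le\eps$ and $\E_t|Y_t-Y_t'|\le\P_t(\omega_t\hbox{ is deep})\le\eps$. The candidates that are not deep have $\sum p_t(\omega)\le L+1\le2L$. So $|Y_t'|\le2L$, and $\E_t(Y_t')^2\le2L\,\E_tH_t$ by \eqref{palm}.

Put $\lambda=\theta/(2L)$. Since $\exp(-r)\le1-r+r^2$ for $|r|\le1$,
\[
\E_t\exp(-\lambda Y_t')\le\exp\big(-\lambda(\E_tY_t'-\theta\,\E_tH_t)\big).
\]
By Ville's inequality, $\sum_t(\E_tY_t'-\theta\,\E_tH_t)\le\sum_tY_t'+L/\lambda$ except with probability $\eps$. If also $Y_t'=Y_t$ for all $t$, then \eqref{pathwise} and \eqref{palm} bound the sum in the lemma by $n\eps+1+2L^2/\theta\le3L^2/\theta$.
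\end{proof}

This already gives a bound for arbitrary matrices, namely
\begin{equation}\label{slow}
\sum_to_t\le CL\sqrt{kn}.
\end{equation}
Indeed \eqref{slow} is trivial if $L>\sqrt n$. Otherwise let $\mathcal{H}$ be the set of all candidates and $\theta=L/\sqrt n$. By \eqref{gbound} we get $\frac23\sum\E_to_t\le\sum\E_tu_t+4L\sqrt n$. Lemma~\ref{low} gives $\sum u_t\le\sqrt{nk\Lambda}$, and \eqref{slow} follows from \eqref{chernoff}.

\medskip

For the rest of this subsection let $A$ be $\rho$-smooth, and put $\gamma=1/(8\rho\sqrt L)$. Smoothness makes it unlikely that a forecast is nearly right while coming from the wrong column.

\begin{lemma}\label{smooth}
For each $j\in\{1,\dots,d\}$,
\begin{align}
\P_t\big(\pi(t)=j\ne\ell(t),\ |e_t|\le\gamma\big)&\le\tfrac12\P_t\big(\pi(t)=j\big)+\eps,\label{sm1}\\
\P_t\big(\ell(t)=j\ne\pi(t),\ |e_t|\le\gamma\big)&\le\tfrac12\P_t\big(\ell(t)=j\big)+\eps.\label{sm2}
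\end{align}
Moreover
\begin{equation}\label{sm3}
\E_t\big[u_t\one\{\pi(t)\ne\ell(t)\}\big]\le\frac2\gamma\,\E_tu_t^2+d\eps.
\end{equation}
These inequalities remain true after further conditioning on the draws of round $t$.
\end{lemma}

\begin{proof}
The standard normal density $\phi$ and distribution function $\Phi$ satisfy $\phi(r)\le(1+r_+)(1-\Phi(r))$. Let $Z$ be Gaussian with standard deviation at least $1/\rho$. At a point $z$ at most $\sqrt{2L}$ standard deviations above the mean, its density is therefore at most $\P(Z>z)/(4\gamma)$. The remaining points have probability at most $\eps$. So for $q\in\Rmax$ and any interval $I$ lying in $[q,\infty)$,
\begin{equation}\label{hazard}
\P(Z\in I)\le\frac{|I|}{4\gamma}\P(Z>q)+\eps.
\end{equation}

Condition on the draws, and let $v_i\in\Rmax$ be the largest value drawn in column $i$. Then $b_t=\max_i(a_{ti}+v_i)$, and ties between finite terms of different columns have probability zero. Fix $j$ and condition also on all $a_{ti}$ with $i\ne j$. This fixes
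\[
b'=\max_{i\ne j}(a_{ti}+v_i),\qquad f'=\max_{i\ne j}(a_{ti}+x_i^\ast).
\]
For \eqref{sm1} we may assume $v_j$ finite. With $Z=a_{tj}+v_j$, the event $\pi(t)=j$ is $Z>b'$, and the event on the left forces $Z>b'$ and $|Z-f'|\le\gamma$. Now apply \eqref{hazard}. The proof of \eqref{sm2} is the same with $\bm{v}$ and $\bm{x}^\ast$ exchanged.

For \eqref{sm3} let $D_j$ be the event that $\ell(t)=j\ne\pi(t)$ and $0<u_t\le\gamma$. It is empty unless $x_j^\ast>v_j$ and $b'$ is finite. In that case put
\[
Z=a_{tj}+x_j^\ast,\qquad q=\max\{b',f'\},\qquad h=\min\{x_j^\ast-v_j,\gamma\}.
\]
On $D_j$ we have $Z\ge f'$ and $0<u_t=Z-b'\le h$, so $q\le Z\le q+h$. On the event $Z>q+h$ we have $\ell(t)=j$ and $f_t-b_t=\min\{x_j^\ast-v_j,Z-b'\}\ge h$. Since $h\le\gamma$, rearranging \eqref{hazard} gives
\[
\P(q\le Z\le q+h)\le\frac h{3\gamma}\P(Z>q+h)+\frac43\eps.
\]
Multiplying by $h$ we obtain $\E[u_t\one_{D_j}]\le\E[u_t^2\one\{\ell(t)=j\}]/(3\gamma)+\eps$. Remove the conditioning on the other entries, sum over $j$, and use $u_t\one\{u_t>\gamma\}\le u_t^2/\gamma$.
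\end{proof}

The point of \eqref{sm3} is that it bounds a first power of $u_t$ by a second power, which Lemma~\ref{low} controls without a factor $\sqrt n$.

\begin{proposition}\label{high}
Let $V(h)=\sum_to_t\one\{e_t>h\}$. If $A$ is $\rho$-smooth then
\[
V(h)\le CL^2\Big(\frac k\gamma+\frac1h\Big)\quad\hbox{for all }h>0.
\]
\end{proposition}

\begin{proof}
The function $V$ is non-increasing and at most $n$. So it suffices to treat $h=2^{-i}\gamma$ for $0\le i\le\lceil\log_2n\rceil$. Apply Lemma~\ref{balance} with
\[
\mathcal{H}=\{(j,v,\eta):v>x_j^\ast+h\},\qquad\theta=h/6.
\]
If the leader is $(j,v,\eta)$ then $e_t\le v-x_j^\ast$, with equality when $j=\ell(t)$. Hence $e_t>h$ implies $H_t=1$, while $H_t=1$ and $\pi(t)=\ell(t)$ together imply $e_t>h$. In particular
\begin{equation}\label{wrong}
H_tu_t\le u_t\one\{\pi(t)\ne\ell(t)\}.
\end{equation}
Given the draws, $H_t=1$ exactly when $\pi(t)$ lies in a fixed set of columns. Summing \eqref{sm1} over this set and averaging over the draws gives $\P_t(H_t=1,\ |e_t|\le h)\le\frac12\E_tH_t+d\eps$. Since $o_t+u_t\ge h$ when $|e_t|>h$, we obtain
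\[
h\,\E_tH_t\le2\,\E_t[H_t(o_t+u_t)]+d\eps.
\]
Together with \eqref{gbound} this shows that
\[
\E_t\big[H_t(g(e_t)-\theta)\big]\ge\tfrac13\E_t[H_to_t]-\tfrac43\E_t[H_tu_t]-d\eps.
\]
Now Lemma~\ref{balance}, \eqref{wrong} and \eqref{sm3} yield
\[
\sum_t\E_t[H_to_t]\le\frac{54L^2}h+\frac8\gamma\sum_t\E_tu_t^2+7nd\eps.
\]
Finally $V(h)\le\sum_tH_to_t$. Apply \eqref{chernoff} to $H_to_t$ and to $u_t^2$, and use Lemma~\ref{low}.
\end{proof}

\subsection{From forecasts to solutions}\label{solutions}

From here on sums run over all $n$ rounds, and we add the estimates for the two parities. The vector $\bm{c}$ need not lie in the column space of $A$. Algorithm~\ref{round} replaces it by one that does. Its first line would compute the greatest subsolution of $A\otimes\bm{x}\le\bm{c}$ if $\Lambda$ were zero. The remaining lines select columns greedily, as in \cite{tsiamis,tsilivis}, using the decreasing thresholds of \cite{badanidiyuru} and the objective
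\[
Q(J)=\sum_{t=1}^n\min\Big\{2\Lambda,\ \big(c_t-\max_{j\in J}(a_{tj}+\bar x_j)\big)_+^2\Big\},\qquad Q(\emptyset)=2n\Lambda.
\]

\begin{algorithm}[ht]
\caption{\label{round}{\bf (Relaxed subsolution)} Given $\bm{c}$, returns an upper estimate $\bar{\bm{x}}$ and a sparse estimate $\hat{\bm{x}}$.}
\begin{algorithmic}[1]
\State for each $j$ let $\bar x_j$ be the largest $v\in\R$ with $\sum_t(a_{tj}+v-c_t)_+^2\le\Lambda$
\State set $J=\emptyset$
\For{$i=\lceil\log_2n\rceil,\dots,1,0$}
\For{$j=1,\dots,d$}
\State insert $j$ into $J$ if its \emph{gain} $Q(J)-Q(J\cup\{j\})$ is at least $2^i\Lambda$
\EndFor
\EndFor
\State set $\hat x_j=\bar x_j$ for $j\in J$ and $\hat x_j=-\infty$ otherwise
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{greedy}
Let $W=\sum_t(c_t-f_t)_+^2$. Then $\bar{\bm{x}}\ge\bm{x}^\ast$, the final set $J$ has $|J|\le kL+W/\Lambda$, and
\[
\|A\otimes\hat{\bm{x}}-\bm{f}\|_2^2\le C(W+kL^3).
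\]
\end{lemma}

\begin{proof}
Lemma~\ref{low} gives $\bar{\bm{x}}\ge\bm{x}^\ast$. So the set $T=\{j:s_j>0\}$ has $Q(T)\le W$. Each summand of $Q(J)$ is a minimum over $j\in J$, so the gain of a column can only decrease as $J$ grows.

At the start of the sweep with threshold $\tau=2^i\Lambda$ every gain is at most $2\tau$. Hence $Q(J)\le Q(J\cup T)+2k\tau\le W+2k\tau$, and this sweep makes at most $2k$ insertions while $Q(J)>W$. Over all sweeps, at most $W/\Lambda$ insertions are made while $Q(J)\le W$. There are at most $L/2$ sweeps, which proves the bound on $|J|$.

At the end every gain is less than $\Lambda$, so $Q(J)\le W+k\Lambda$. No summand then equals $2\Lambda$, since inserting $\ell(t)$ would bring the $t$th summand down to at most $4\kappa^2\le\Lambda$. Thus
\[
\|(\bm{c}-A\otimes\hat{\bm{x}})_+\|_2^2\le W+k\Lambda,\qquad
\|(A\otimes\hat{\bm{x}}-\bm{c})_+\|_2^2\le|J|\Lambda\le W+kL\Lambda,
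\]
where the second bound uses the definition of $\bar{\bm{x}}$. Lemma~\ref{low} also gives $\|\bm{c}-\bm{f}\|_2^2\le W+k\Lambda$, and the triangle inequality finishes the proof.
\end{proof}

We now restore $\sigma$ and state the regression theorem.

\begin{theorem}\label{main}
Algorithms~\ref{forecast} and~\ref{round} have total cost $\mathcal{O}(nd\log^2n)$. With probability at least $1-\delta$ their output satisfies $\bar{\bm{x}}\ge\bm{x}^\ast$ and
\begin{equation}\label{arbitrary}
\|A\otimes\hat{\bm{x}}-\bm{f}\|_2^2\le C\sigma^2\big(L^2\sqrt{kn}+kL^3\big),\qquad
\|A\otimes\bar{\bm{x}}-\bm{f}\|_1\le C\sigma L^{3/2}\sqrt{dn}.
\end{equation}
If $A$ is $\rho$-smooth then, with probability at least $1-\delta$, the following hold as well.
\begin{enumerate}
\item[(a)] $\|A\otimes\hat{\bm{x}}-\bm{f}\|_2^2\le C\sigma^2\rho kL^{7/2}$, and $\hat{\bm{x}}$ has at most $C\rho kL^{3/2}$ finite entries.
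\item[(b)] $0\le\bar x_j-x_j^\ast\le C\sigma\big(L/\sqrt{s_j}+\rho kL^3/s_j\big)$ whenever $s_j>0$.
\item[(c)] $\hat s_j\le8s_j+C\rho^2kL^3$ and $s_j\le8\hat s_j+C\rho^2kL^3$ for all $j$.
\item[(d)] The forecasts, each made before $y_t$ is read, satisfy $\sum_t\min\{\sigma^2,(b_t-f_t)^2\}\le C\sigma^2\rho kL^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cost is established in Appendix~\ref{cost}. Take $\sigma=1$. By \eqref{clip} we have $(c_t-f_t)_+\le2\kappa o_t$. So \eqref{slow} gives $W\le CL^2\sqrt{kn}$ and $\|(\bm{c}-\bm{f})_+\|_1\le CL^{3/2}\sqrt{kn}$. The first part of \eqref{arbitrary} follows from Lemma~\ref{greedy}. For the second, note that
\[
0\le A\otimes\bar{\bm{x}}-\bm{f}\le(A\otimes\bar{\bm{x}}-\bm{c})_++(\bm{c}-\bm{f})_+,
\]
and that the first vector on the right has $2$-norm at most $\sqrt{d\Lambda}$.

Now let $A$ be $\rho$-smooth. Proposition~\ref{high} and the bound $V\le n$ give
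\[
|\{t:e_t>1\}|=V(1)\le C\rho kL^{5/2},\qquad
\sum_to_t^2=\int_0^1V(h)\,dh\le1+CL^2\Big(\frac k\gamma+\log n\Big)\le C\rho kL^3.
\]
With Lemma~\ref{low} this proves (d). By \eqref{clip} we have $W\le\sum o_t^2+4\kappa^2V(1)\le C\rho kL^{7/2}$, so Lemma~\ref{greedy} proves (a).

If $\ell(t)=j$ then $\bar x_j-x_j^\ast=(a_{tj}+\bar x_j-c_t)+(c_t-f_t)$. Sum over these $s_j$ rounds, and use the Cauchy--Schwarz inequality on the first term and \eqref{clip} on the second. For every $h>0$ this gives
\[
s_j(\bar x_j-x_j^\ast)\le\sqrt{s_j\Lambda}+s_jh+V(h)+2\kappa V(1).
\]
The choice $h=L/\sqrt{s_j}$ proves (b).

Finally, \eqref{sm1} implies
\[
\P_t(\pi(t)=j)\le2\,\P_t(\ell(t)=j)+2\,\P_t(|e_t|>\gamma)+2\eps,
\]
and \eqref{sm2} implies the same with $\pi$ and $\ell$ exchanged. Also
\[
|\{t:|e_t|>\gamma\}|\le\gamma^{-2}\sum_tu_t^2+\gamma^{-1}V(\gamma)\le C\rho^2kL^3.
\]
Summing over each parity and applying \eqref{chernoff} to the three indicators proves (c).
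\end{proof}

The $1$-norm bound in \eqref{arbitrary} is optimal up to logarithmic factors. If each row has one finite entry and each column has $n/d$ of them, then Problem~\ref{prob} asks for $d$ Gaussian means, and every estimator has worst case $1$-norm error of order at least $\sigma\sqrt{dn}$. The gap between (a) and the $2$-norm bound in \eqref{arbitrary} is explained by Theorem~\ref{hard}.

\section{Time-series analysis}\label{tss}

Let $M\in\Rmax^{d\times d}$ have a finite entry in each row, so that orbits of \eqref{dysys} from $\bm{x}(0)\in\R^d$ stay finite. We observe $\bm{x}(0),\dots,\bm{x}(N+1)$, where $N\ge2$. As in \cite[Section 3]{hook17}, define the evidence
\[
s_{ij}=|\{1\le t\le N:(M\otimes\bm{x}(t))_i=m_{ij}+x(t)_j\}|.
\]
Let $k_i=|\{j:s_{ij}>0\}|$, which is at most the number of finite entries in row $i$.

\begin{theorem}\label{system}
Let $\delta\in(0,1)$ and $L=10\log(10Nd^2/\delta)$. From the orbit, $\sigma$ and $\delta$ we can compute, with cost $\mathcal{O}(Nd^2\log^2N)$, matrices $\hat M$, $\bar M$ and $\hat S$ with the following properties. For every such $M$ and every $\bm{x}(0)$, with probability at least $1-\delta$ we have $\bar M\ge M$ and
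\begin{gather}
\sum_{t=1}^N\|\hat M\otimes\bm{x}(t)-M\otimes\bm{x}(t)\|_2^2\le C\sigma^2L^{7/2}\sum_{i=1}^dk_i,\label{sys1}\\
0\le\bar m_{ij}-m_{ij}\le C\sigma\Big(\frac L{\sqrt{s_{ij}}}+\frac{k_iL^3}{s_{ij}}\Big)\quad\hbox{whenever }s_{ij}>0,\label{sys2}\\
\hat s_{ij}\le8s_{ij}+Ck_iL^3,\qquad s_{ij}\le8\hat s_{ij}+Ck_iL^3\quad\hbox{for all }i,j.\label{sys3}
\end{gather}
\end{theorem}

\begin{proof}
Let $\mathcal{F}_t$ be generated by $\bm{x}(0),\dots,\bm{x}(t)$. For row $i$ take $\bm{a}_t=\bm{x}(t)^\top$ and $y_t=x(t+1)_i$ for $t=1,\dots,N$, so that $\bm{x}^\ast$ is the $i$th row of $M$. The noise $\zeta(t)_i$ is $\mathcal{F}_{t+1}$-measurable and independent of $\mathcal{F}_t$. Given $\mathcal{F}_{t-1}$, the state $\bm{x}(t)$ has distribution $N(M\otimes\bm{x}(t-1),\sigma^2I)$. So $A$ is $1$-smooth, and every maximum is almost surely attained once. Apply Theorem~\ref{main} to each row with failure probability $\delta/d$.
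\end{proof}

The bounds \eqref{sys3} recover the graph of the system. Suppose that each row has at most $k$ finite entries, and keep the pairs with $\hat s_{ij}>CkL^3$. No pair with $m_{ij}=-\infty$ is kept, and every pair with $s_{ij}>9CkL^3$ is. If each finite entry attains the maximum in at least a fraction $\alpha$ of the steps, then the graph is found exactly once $N>9CkL^3/\alpha$. For fixed $k$ and $\alpha$ this length is polylogarithmic in $d$.

The proof also covers systems with a control input, $\bm{x}(t+1)=(M\otimes\bm{x}(t)\oplus B\otimes\bm{u}(t))+\bm{\zeta}(t)$. If $\bm{u}(t)$ is any real function of the history up to time $t-1$ plus an independent $N(0,\sigma^2I)$ vector, then the rows $(\bm{x}(t)^\top,\bm{u}(t)^\top)$ are $1$-smooth.

\medskip

We next show that no estimator, whatever its cost, improves \eqref{sys1} or the first term of \eqref{sys2} by more than logarithmic factors.

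\begin{proposition}\label{lower}
\begin{enumerate}
\item[(a)] Fix $M$, $\bm{x}(0)$ and a finite entry $m_{ij}$. Let $h=\sigma(1+\E_Ms_{ij})^{-1/2}$, and obtain $M'$ by lowering $m_{ij}$ by $h$. Under $M$ or under $M'$, any given estimator of this entry has error at least $h/2$ with probability at least $1/4$.
\item[(b)] Let $1\le k\le\min\{N,d/2\}$. For any estimator $\hat M$ there are $\bm{x}(0)$ and $M$, with at most $k$ finite entries per row, such that the left side of \eqref{sys1} is at least $\sigma^2kd/C$ with probability at least $1/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Take $\sigma=1$. For (a), the vectors $M\otimes\bm{x}$ and $M'\otimes\bm{x}$ differ only in entry $i$, by at most $h$, and only if $j$ attains the maximum for $M$. The Kullback--Leibler divergence of the two orbit laws is therefore at most $h^2(1+\E_Ms_{ij})/2=1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, which gives the claim.

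For (b), let $K$ be large. For $j\le k$ let $x(0)_j=-Kj^2$ and let $m_{jj}=2Kj$ be the only finite entry in row $j$. Then $x(t)_j$ equals $K(t^2-(t-j)^2)$ plus a random walk that does not depend on $K$. For $i>k$ let $x(0)_i=0$, take $m_{i1},\dots,m_{ik}$ to be independent $N(0,1)$ variables, and set the other entries to $-\infty$. Let $j(t)$ be the element of $\{1,\dots,k\}$ nearest to $t$. With probability tending to $1$ as $K\to\infty$, the orbit agrees with that of the linear model
\[
x(t+1)_i=x(t)_{j(t)}+m_{ij(t)}+\zeta(t)_i,\qquad i>k,\quad0\le t\le N.
\]
Let $n_j\ge1$ count the steps $1\le t\le N$ with $j(t)=j$. In the linear model the $k(d-k)$ unknown entries are, given the orbit, independent Gaussians with variances at least $1/(n_j+2)\ge1/(3n_j)$. Any fitted values have squared error at least $\sum_{i>k,\,j\le k}n_j(\tilde m_{ij}-m_{ij})^2$, where $\tilde m_{ij}$ is the average of the fitted value minus $x(t)_j$ over those $n_j$ steps. This sum stochastically dominates $\frac13\chi^2_{k(d-k)}$, which exceeds $kd/C$ with probability at least $2/3$. Take $K$ large and fix a suitable value of $M$.
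\end{proof}

\section{Polynomial regression}\label{pol}

Let $p(\bm{\xi})=\max_{1\le j\le d}(x_j^\ast+\langle\bm{\beta}_j,\bm{\xi}\rangle)$ be a max-plus polynomial with known slopes $\bm{\beta}_j\in\R^m$ and unknown coefficients. Suppose that we observe $y_t=p(\bm{\xi}_t)+\zeta_t$ at points $\bm{\xi}_1,\dots,\bm{\xi}_n\in\R^m$. As in \cite[Section 5]{hook17}, this is Problem~\ref{prob} with $a_{tj}=\langle\bm{\beta}_j,\bm{\xi}_t\rangle$. This matrix is highly structured, but \eqref{arbitrary} still applies. The polynomial $\hat p$ with coefficients $\hat{\bm{x}}$ satisfies
\[
\frac1n\sum_{t=1}^n\big(\hat p(\bm{\xi}_t)-p(\bm{\xi}_t)\big)^2\le C\sigma^2\Big(L^2\sqrt{\frac kn}+\frac{kL^3}n\Big),\qquad L=10\log(10nd/\delta),
\]
with probability at least $1-\delta$, where $k$ monomials are active on the sample. Nothing is assumed about the points, the slopes or the dimension $m$, and the number of available slopes enters only through its logarithm.

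\section*{Discussion}

The hardness of max-plus least squares does not prevent efficient and nearly optimal identification of the system \eqref{dysys}. Degenerate matrices are a real obstacle, as Theorem~\ref{hard} shows, but a noisy orbit does not produce them.

Our estimates are not minimizers of the residual. The algorithm needs $\sigma$, we have not optimized its constants or the powers of $L$, and we have not compared it numerically with Hook's Newton method. We also do not know whether the term $k_i/s_{ij}$ in \eqref{sys2} is necessary. It reflects the possibility that many rarely active entries each add a small upward bias.

Two problems from \cite{hook17} are not covered. In many Petri net models the noise acts inside the maximum, and then the median of an observation is not a max-plus linear function of the state. In min-plus matrix factorization both factors are unknown, so there is no fixed family of candidates to test.

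\begin{thebibliography}{99}

\bibitem{akian} M.~Akian, S.~Gaubert, Y.~Qi and O.~Saadi. Tropical linear regression and mean payoff games: or, how to measure the distance to equilibria. arXiv:2106.01930.

\bibitem{alon} N.~Alon, B.~Awerbuch, Y.~Azar, N.~Buchbinder and J.~Naor. The online set cover problem. \emph{SIAM J. Comput.} 39, 2009.

\bibitem{badanidiyuru} A.~Badanidiyuru and J.~Vondr\'ak. Fast algorithms for maximizing submodular functions. In \emph{SODA}, 2014.

\bibitem{block} A.~Block, M.~Simchowitz and R.~Tedrake. Smoothed online learning for prediction in piecewise affine systems. arXiv:2301.11187.

\bibitem{brennan} M.~Brennan, G.~Bresler and W.~Huleihel. Reducibility and computational lower bounds for problems with planted sparse structure. In \emph{COLT}, 2018.

\bibitem{butkovic} P.~Butkovi\v{c}. \emph{Max-linear Systems: Theory and Algorithms}. Springer, 2010.

\bibitem{diakonikolas} I.~Diakonikolas, J.~Diakonikolas, D.~M.~Kane, P.~Wang and N.~Zarifis. Information-computation tradeoffs for learning margin halfspaces with random classification noise. arXiv:2306.16352.

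\bibitem{farahani} S.~S.~Farahani, T.~van den Boom and B.~De Schutter. Exact and approximate approaches to the identification of stochastic max-plus-linear systems. \emph{Discrete Event Dyn. Syst.} 24, 2014.

\bibitem{ghosh} A.~Ghosh, A.~Pananjady, A.~Guntuboyina and K.~Ramchandran. Max-affine regression: parameter estimation for Gaussian designs. \emph{IEEE Trans. Inform. Theory} 68, 2022.

\bibitem{heidergott} B.~Heidergott, G.~J.~Olsder and J.~van der Woude. \emph{Max Plus at Work}. Princeton University Press, 2006.

\bibitem{hook17} J.~Hook. Linear regression over the max-plus semiring: algorithms and applications. arXiv:1712.03499.

\bibitem{hook19} J.~Hook. Max-plus linear inverse problems: 2-norm regression and system identification of max-plus linear dynamical systems with Gaussian noise. arXiv:1902.08194.

\bibitem{horstein} M.~Horstein. Sequential transmission using noiseless feedback. \emph{IEEE Trans. Inform. Theory} 9, 1963.

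\bibitem{kannan} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner and Z.~S.~Wu. A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. In \emph{NeurIPS}, 2018.

\bibitem{koolen} W.~M.~Koolen and T.~van Erven. Second-order quantile methods for experts and combinatorial games. In \emph{COLT}, 2015.

\bibitem{kordonis} I.~Kordonis and P.~Maragos. A tropical linear approximation framework and the tropical inversion problem. arXiv:2612.40768.

\bibitem{littlestone} N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning} 2, 1988.

\bibitem{mawu} Z.~Ma and Y.~Wu. Computational barriers in minimax submatrix detection. \emph{Ann. Statist.} 43, 2015.

\bibitem{tsiamis} A.~Tsiamis and P.~Maragos. Sparsity in max-plus algebra and systems. arXiv:1801.09850.

\bibitem{tsilivis} N.~Tsilivis, A.~Tsiamis and P.~Maragos. Sparse approximate solutions to max-plus equations with application to multivariate convex regression. arXiv:2011.04468.

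\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Implementation}\label{cost}

We count arithmetic operations, comparisons, floors, square roots and samples from the exponential distribution at unit cost.

Fix a parity and a pair $(j,\eta)$, and regard the weight as a function of $v\in\eta_0\mathbb{Z}$. The tested values form a half-line and the seeded values form an interval. So a round multiplies this function by a constant on at most two intervals and adds a constant on one. The function is therefore piecewise constant with $\mathcal{O}(n)$ pieces. Store the pieces of the convex hull of its support in a balanced search tree. Each node records the number of grid points below it, their total weight and a pending affine update. An interval update then costs $\mathcal{O}(\log n)$.

Only the largest drawn $v$ for each $(j,\eta)$ affects the round. The probability that no value $v'\ge v$ is drawn is $\exp(-\sum_{v'\ge v}w(j,v',\eta))$. So we may sample a standard exponential variable and take the largest $v$, if there is one, whose tail weight is at least that variable. This takes one descent of the tree. There are $\mathcal{O}(d\log n)$ pairs $(j,\eta)$, so Algorithm~\ref{forecast} has cost $\mathcal{O}(nd\log^2n)$.

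In Algorithm~\ref{round}, each $\bar x_j$ is found by sorting the numbers $c_t-a_{tj}$ and solving one quadratic equation. If the current row maxima are stored, a gain costs $\mathcal{O}(n)$ to evaluate. The total is $\mathcal{O}(nd\log n)$.

\subsection{Hardness for degenerate matrices}

Take $\sigma=1$ and let $A$ be fixed. If $\bm{x}^\ast$ has at most $k$ finite entries, then least squares over all such vectors has squared error $\mathcal{O}(k\log(nd/\delta))$ with probability $1-\delta$. Indeed, for each choice of finite entries, at most $nk^2$ hyperplanes cut the parameter space into regions on which $\bm{x}\mapsto A\otimes\bm{x}$ is affine. So the possible finite error vectors lie in at most $(d+1)^k(nk^2+1)^k$ subspaces of dimension at most $k+1$. The least squares error has norm at most twice that of the largest projection of $\bm{\zeta}$ onto one of them, and a $\chi^2$ tail bound gives the claim.

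We use the \emph{planted clique conjecture} in the following form. For each $\beta\in(0,1/2)$, no randomized polynomial time test distinguishes the random graph $G(m,1/2)$ from the same graph with a clique planted on $\lceil m^\beta\rceil$ random vertices, with error probabilities summing to at most $1/2$ for all large $m$. The conversion of edges to Gaussians below follows \cite{mawu,brennan}. A gap of similar shape was proved in \cite{diakonikolas} for statistical query learning of halfspaces with noisy labels.

\begin{theorem}\label{hard}
Assume the planted clique conjecture and let $0<\alpha<1/2$. There is no randomized polynomial time algorithm that, for all large $n$, all $A\in\R^{n\times n}$ and all $\bm{x}^\ast$ with $\lceil3\log_2n\rceil$ finite entries, returns $\hat{\bm{f}}$ with $\|\hat{\bm{f}}-\bm{f}\|_2^2\le n^\alpha$ with probability at least $2/3$. This remains true if the entries of $A$ are first perturbed by independent $N(0,\rho^{-2})$ variables, with $\rho=\sqrt n\log n$.
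\end{theorem}

\begin{proof}
Suppose that there is such an algorithm, and choose $\alpha<\beta<1/2$. We test a graph on $n+1$ vertices for a clique of size $r+1=\lceil(n+1)^\beta\rceil$. Put $\mu=1/\lceil\log n\rceil$ and $q(y)=2\phi(y-\mu)-\phi(y)$.

For each vertex $u$ do the following. Label the other vertices $1,\dots,n$. Set $a_{tj}=\mu$ if $t$ and $j$ are distinct and not adjacent, and $a_{tj}=0$ otherwise. Independently for each $t$, sample $y_t$ from $\phi$ if $t$ is adjacent to $u$, and from the density proportional to $q_+$ if not. The latter can be done by rejection from $N(\mu,1)$, with acceptance probability at least $1/2$. The algorithm reads polynomially many digits, and these can be sampled in polynomial time with total variation error $o(1)$. Run it and let $\hat U=\{t:\hat f_t<\mu/2\}$. We report a clique if, for some $u$, the set $\hat U$ has at least $r/2$ vertices and edge density at least $3/4$.

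By Hoeffding's inequality, $G(n+1,1/2)$ contains such a set with probability at most
\[
\sum_{s\ge r/2}(n+1)^s\exp\big(-s(s-1)/16\big)=o(1).
\]

In the planted case condition on the clique. Let $u$ be its first vertex, let $U$ be the other $r$, and let $T$ consist of the first $\lceil3\log_2n\rceil$ vertices of $U$. Set $x_j^\ast=0$ on $T$ and $x_j^\ast=-\infty$ elsewhere. With probability at least $1-n^{-2}$ every vertex outside the clique has a non-neighbor in $T$. Then $f_t=0$ for $t\in U$ and $f_t=\mu$ otherwise.

The edges from $u$ to vertices outside the clique are fair coins independent of $A$. So given $A$ the $y_t$ are independent, and they are $N(0,1)$ for $t\in U$. Since $(\phi+q)/2=\phi(\cdot-\mu)$, each remaining $y_t$ is within total variation distance
\[
\int(-q)_+\le\Phi\Big(\frac\mu2-\frac{\log2}\mu\Big)=o(1/n)
\]
of $N(\mu,1)$. Thus the law of $\bm{y}$ is within $o(1)$ of that of $\bm{f}+\bm{\zeta}$. With probability at least $2/3-o(1)$ the sets $\hat U$ and $U$ differ in at most $4n^\alpha/\mu^2=o(r)$ vertices, and we report a clique. The error probabilities sum to at most $1/3+o(1)$, contrary to the conjecture.

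For the last assertion, perturb $A$ in the reduction and sample $\bm{y}$ as before. With probability $1-o(1)$ no entry moves by more than $3\sqrt{\log n}/\rho$, so $\bm{f}$ moves by at most $3/\sqrt{\log n}$ in the $2$-norm. This changes the law of $\bm{f}+\bm{\zeta}$ by $o(1)$ in total variation, and $\hat U$ and $U$ still differ in $o(r)$ vertices.
\end{proof}

In these instances $k$ and $L$ are of order $\log n$, and exhaustive search has squared error $\mathcal{O}(\log^2n)$. So, under the conjecture, no polynomial time algorithm can replace $\sqrt n$ in the $2$-norm bound of \eqref{arbitrary}, or $\rho$ in the error bound of Theorem~\ref{main}(a), by a smaller power, even at the price of any fixed powers of $k$ and $L$.

\end{document}
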